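\documentclass[a4paper,11pt,DIV=11,oneside,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\ii}{\mathrm{i}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp volume growth exponent for the $p$-independence of observability}
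\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(S_t)_{t\geq0}$ be a semigroup satisfying exponential kernel bounds on a metric measure space in which large balls of radius $R$ have measure at most $\exp(M(\ln R)^\gamma)$. Suppose that, for one pair of finite exponents $p$ and $r$, a final state observability estimate holds in $L_r((0,T);L_p(E))$ with constant $\exp(M/T^\beta)$ for all $T\leq1$. We prove that for $\gamma<1+1/\beta$ the final state is obtained from the observation by an integral operator which is bounded for all $p,r\in[1,\infty]$. Hence observability holds for all exponents. For every $\gamma\geq1+1/\beta$ this fails for a Schr\"odinger semigroup on a weighted tree. For homogeneous strongly elliptic operators with constant coefficients and thick sets $E\subset\R^d$ we obtain a kernel which decays doubly exponentially. For $d\geq2$ this rate is in general optimal up to a constant in the inner exponent. In both positive results, duality provides a single linear operator of null-controls for all $L_p$-spaces, including $L_1$.
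\end{abstract}

\section{Introduction}
Let $\Omega$ be a metric measure space, $E\subset\Omega$ measurable, and $(S_t)_{t\geq0}$ a semigroup of integral operators which acts on each of the spaces $L_p(\Omega)$, $p\in[1,\infty]$. Given $T>0$, we look at the system
\begin{equation}\label{eq:system}
 u(t)=S_tf,\qquad z(t)=u(t)|_E,\qquad t\in[0,T],
\end{equation}
with state $u$ and observation $z$. For $p,r\in[1,\infty]$ let $C_{p,r}(T)\in[0,\infty]$ be the best constant in the final state observability estimate
\[
 \forall f\in L_p(\Omega)\colon\quad \norm{S_Tf}_{L_p(\Omega)}\leq C_{p,r}(T)\,\norm{S_{(\cdot)}f}_{L_r((0,T);L_p(E))},
\]
with $C_{p,r}(T)=\infty$ if no such estimate holds. We ask whether observability of \eqref{eq:system} depends on the Banach space in which it is measured. That is, do bounds on $C_{p,r}$ for one pair of exponents imply bounds for all others?

In the standard example the exponents play no role. The heat equation in $L_2(\R^d)$ is observable precisely from thick sets \cite{EV18,WWZZ19}. Gallaun, Seifert and Tautenhahn \cite{GST20} showed that the same condition characterizes observability of homogeneous strongly elliptic operators in $L_p(\R^d)$, $1<p<\infty$. Sufficiency was later extended to the endpoints and to lower order terms \cite{BGST23a}, to time-dependent coefficients \cite{BGST23b}, and to vector-valued functions \cite{BT24}. These papers carry out the Lebeau--Robbiano strategy \cite{LR95,Mil10} in each space $L_p$ separately, by means of Fourier multipliers and the Logvinenko--Sereda theorem \cite{Kov01}. For operators with variable coefficients on unbounded domains, on the other hand, the theory has mostly been developed in $L_2$; see, e.g., \cite{NTTV20,DSV23,WZ26}, and \cite{MSST26} for discrete graphs. We are not aware of a general principle which transfers such results to other exponents.

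For two related properties such principles are classical. The spectrum of a Schr\"odinger operator in $L_p(\R^d)$ is independent of $p$ under mild assumptions \cite{HV86}, and there are analogous theorems on manifolds and graphs of uniformly subexponential volume growth \cite{Stu93,BHK13}. Moreover, for matrices with off-diagonal decay, boundedness from below in one space $\ell_p$ implies the same in all of them; see \cite{ABK08,SS09,Tes10} and the earlier work \cite{Sjo95}. The latter results concern inequalities with the norm of the initial datum on the left-hand side, so that localization errors can be absorbed. In a final state estimate this is not possible.

In this paper we show that there is a transfer principle for observability, but that subexponential growth is not enough for it. In Section~\ref{sec:criteria} we assume exponential kernel bounds, volume growth at most $\exp(M(\ln R)^\gamma)$, and the bound $C_{p,r}(T)\leq\exp(MT^{-\beta})$, $T\leq1$, for one pair of finite exponents. If $\gamma<1+1/\beta$, we obtain a reconstruction formula
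\begin{equation}\label{eq:formula}
 S_Tf(x)=\int_0^T\!\!\int_E h_T(x,t,y)\,S_tf(y)\drm\mu(y)\drm t
\end{equation}
with a rapidly decaying kernel $h_T$, and with it observability for all exponents. In Section~\ref{sec:trees} we show, by Schr\"odinger operators on trees, that both the threshold $1+1/\beta$ and the resulting power of $T$ are sharp. In Section~\ref{sec:elliptic} we return to the elliptic operators and thick sets of \cite{GST20}. There $h_T$ can be chosen to decay like $\exp(-\e^{c\abs{x-y}})$, much faster than the heat kernel, and for $d\geq2$ the constant $c$ cannot in general be taken arbitrarily large. Finally, in Section~\ref{sec:control} we construct null-controls which depend linearly on the initial state. In particular, we obtain the linear extension which is assumed to exist in \cite[Corollary~4.6]{GST20}, with a norm bound of the form used there, and exact null-controllability in $L_1(\R^d)$.

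\section{Sufficient criteria for \texorpdfstring{$p$}{p}-independence}\label{sec:criteria}
Let $(\Omega,\dist)$ be a separable metric space with a Borel measure $\mu$, and let $M\geq1$, $\beta>0$ and $\gamma\geq1$. We write $\norm{\cdot}_p$ for the norm of $L_p(\Omega)$, and we understand $L_r((0,T);L_p(E))$ as a space of jointly measurable functions with the mixed norm. Our assumption on the volume growth is
\begin{equation}\label{eq:V}
 \forall x\in\Omega\ \forall R\geq\e\colon\quad \mu(B(x,R))\leq\exp\bigl(M(\ln R)^\gamma\bigr).
\end{equation}
Polynomial growth corresponds to $\gamma=1$. Let $(S_t)_{t\geq0}$ be a semigroup on $L_2(\Omega)$ such that $S_tf(x)=\int_\Omega k_t(x,y)f(y)\drm\mu(y)$ for $t\in(0,1]$, with $k$ jointly measurable. We assume that for all $t\in(0,1]$ and $x,y\in\Omega$
\begin{equation}\label{eq:K}
 \int_\Omega\bigl(\abs{k_t(x,z)}+\abs{k_t(z,x)}\bigr)\e^{\dist(x,z)}\drm\mu(z)\leq M,
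 \qquad
 \abs{k_t(x,y)}\leq\e^{Mt^{-\beta}-\dist(x,y)}.
\end{equation}
By Schur's test and dominated convergence, the same kernels define a semigroup on every $L_p(\Omega)$. Neither symmetry nor positivity of $k$ is required. For $\gamma<1+1/\beta$ we put
\[
 \delta=1+\frac1\beta-\gamma\qquad\text{and}\qquad\beta_\gamma=\frac{\gamma}{\delta}.
\]
Note that $\beta_\gamma\geq\beta_1=\beta$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:V} and \eqref{eq:K} with $\gamma<1+1/\beta$. Let $E\subset\Omega$ be measurable, and suppose that there are $p_0,r_0\in[1,\infty)$ such that
\begin{equation}\label{eq:O}
 \forall T\in(0,1]\colon\quad C_{p_0,r_0}(T)\leq\exp(MT^{-\beta}).
\end{equation}
Let $N\geq2^\gamma M+1$. Then there is $C>0$, depending only on $M,N,\beta,\gamma,p_0,r_0$, with the following property. For every $T\in(0,1]$ there is a measurable function $h_T\colon\Omega\times(0,T)\times E\to\C$ with
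\[
 \abs{h_T(x,t,y)}\leq\exp\Bigl(CT^{-\beta_\gamma}-N\ln^\gamma\bigl(\e+\dist(x,y)\bigr)\Bigr)
\]
such that \eqref{eq:formula} holds for all $p\in[1,\infty]$, all $f\in L_p(\Omega)$, and almost all $x\in\Omega$. In particular,
\[
 \forall p,r\in[1,\infty]\ \forall T\in(0,1]\colon\quad C_{p,r}(T)\leq\exp(CT^{-\beta_\gamma}).
\]
\end{theorem}

\begin{remark}
\begin{enumerate}[(a),wide]
\item If the volume grows polynomially and \eqref{eq:K} holds, then observability with a constant of the form $\exp(CT^{-\beta})$, $T\leq1$, holds either for all finite $p$ and $r$, or for none.
\item The value $p_0=\infty$ has to be excluded from the hypothesis. Indeed, let $E\subset\R^d$ be open, dense, and of finite measure. For the heat semigroup we have $C_{\infty,1}(T)\leq1/T$, since solutions are continuous. However, $C_{2,2}(T)=\infty$, since $E$ is not thick.
\item The number $\beta_\gamma$ equals the exponent $\gamma_1\gamma_3/(\gamma_2-\gamma_1)$ of \cite[Theorem~2.1]{GST20} for $(\gamma_1,\gamma_2,\gamma_3)=(\gamma,1+1/\beta,1)$. In our proof, the logarithm $\lambda$ of a localization radius takes the place of the frequency. The volume $\exp(M\lambda^\gamma)$ acts as the constant in an uncertainty relation, and repeated use of \eqref{eq:O} damps the localization error at the rate $\lambda^{1+1/\beta}$.
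\item The commutator with a slowly varying weight in Step~1 below is the device of \cite{Sjo95,SS09}, and the summation in Step~3 is a variant of the telescoping argument of \cite{Mil10}. On bounded domains, observability estimates with an $L_1$-norm of the observation are well known; see \cite{FZ00,AEWZ14}.
\end{enumerate}
\end{remark}

\begin{example}
Let $\Omega\subset\R^d$ be open, and let $A=-\operatorname{div}(a_{ij})\operatorname{grad}+V$ with Dirichlet boundary conditions. Here $(a_{ij})$ is real, symmetric, measurable, bounded and uniformly elliptic, and $0\leq V\in L_{1,\mathrm{loc}}(\Omega)$. Then $\e^{-tA}$ satisfies Gaussian upper bounds \cite{Dav89}, so that \eqref{eq:V} and \eqref{eq:K} hold with $\gamma=1$ and any $\beta>0$. Suppose that for some $\zeta\in(0,1)$ and $d_0,d_1>0$ we have
\[
 \forall\lambda>0\ \forall f\in\operatorname{Ran}\1_{[0,\lambda]}(A)\colon\quad\norm{f}_{L_2(\Omega)}\leq d_0\e^{d_1\lambda^\zeta}\norm{f}_{L_2(E)}.
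\]
By \cite[Theorem~2.8]{NTTV20} this gives \eqref{eq:O} with $p_0=r_0=2$ and $\beta=\zeta/(1-\zeta)$. Thus an uncertainty relation in $L_2$ alone implies $C_{p,r}(T)\leq\exp(CT^{-\beta})$ for all $p,r\in[1,\infty]$ and $T\leq1$. This applies, for instance, to the harmonic oscillator and the sets of decaying density in \cite[Theorem~2.1]{DSV23}, which may have finite measure.
\end{example}

The following form of the Hahn--Banach theorem turns pointwise estimates into kernels.

\begin{lemma}\label{lem:kernel}
Let $(\Omega_1,\mu_1)$ and $(\Omega_2,\mu_2)$ be $\sigma$-finite, and $W\colon\Omega_1\times\Omega_2\to[0,\infty)$ measurable. Let $F$ and $G$ be linear maps from a vector space $\mathcal V$ to the measurable functions on $\Omega_1$ and $\Omega_2$, respectively. Suppose that for each $f\in\mathcal V$
\[
 \abs{Ff(x)}\leq\int_{\Omega_2}W(x,y)\abs{Gf(y)}\drm\mu_2(y)\quad\text{for almost all }x,
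\]
and that the right-hand side is integrable over every set of finite measure. Then there is a measurable $h$ with $\abs h\leq W$ such that $Ff=\int_{\Omega_2}h(\cdot,y)Gf(y)\drm\mu_2(y)$ almost everywhere, for each $f\in\mathcal V$.
\end{lemma}

\begin{proof}
Consider the vector space of simple functions $\phi=\sum_j\1_{Q_j}f_j$, where $f_j\in\mathcal V$ and the sets $Q_j\subset\Omega_1$ are disjoint and of finite measure. The maps
\[
 \phi\mapsto\sum_j\int_{Q_j}Ff_j\drm\mu_1\in\C
 \qquad\text{and}\qquad
 \phi\mapsto W\sum_j\1_{Q_j}\otimes Gf_j\in L_1(\mu_1\otimes\mu_2)
\]
are linear, and the modulus of the first is at most the norm of the second. By the Hahn--Banach theorem, the first is the integral of the second against a function $g$ with $\abs g\leq1$. Then $h=gW$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $T\in(0,1]$, $x_0\in\Omega$ and $f\in L_{p_0}(\Omega)$. Put $u(t)=S_tf$ and $\nu=\max\{p_0,r_0\}$. For $\lambda\geq\lambda_*:=\max\{16,2^{\beta+3}M\}$ we introduce
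\[
 w_\lambda(y)=\exp\bigl(-\e^{-\lambda}\dist(x_0,y)\bigr),\quad
 F_\lambda(t)=\norm{w_\lambda u(t)}_{p_0},\quad
 G_\lambda=\int_0^T\norm{w_\lambda u(t)}_{L_1(E)}\drm t.
\]

\emph{Step 1: Weighted bounds.} We have $w_\lambda(x)/w_\lambda(y)\leq\e^{\dist(x,y)}$ and, by convexity,
\[
 \abs{w_\lambda(x)/w_\lambda(y)-1}\leq\exp\bigl(\e^{-\lambda}\dist(x,y)\bigr)-1\leq\e^{-\lambda}\e^{\dist(x,y)}.
\]
Hence \eqref{eq:K}, Schur's test and H\"older's inequality give for $g\in L_{p_0}(\Omega)$ and $t\in(0,1]$
\begin{gather}
 \norm{w_\lambda S_tg}_{p_0}\leq M\norm{w_\lambda g}_{p_0},\qquad
 \norm{w_\lambda S_tg}_\infty\leq\e^{Mt^{-\beta}}\norm{w_\lambda g}_{p_0},\label{eq:weighted}\\
 \norm{w_\lambda S_tg-S_t(w_\lambda g)}_{p_0}\leq M\e^{-\lambda}\norm{w_\lambda g}_{p_0}.\label{eq:commutator}
\end{gather}

\emph{Step 2: One time step.} Let $s=s(\lambda)=(8M/\lambda)^{1/\beta}$. Then $s\leq1/2$ and $M\leq\exp(Ms^{-\beta})=\e^{\lambda/8}$. We claim that
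\begin{equation}\label{eq:step}
 F_\lambda(t)\leq\e^{\nu\lambda}G_\lambda+\e^{-\lambda/2}F_\lambda(t-2s)\qquad\text{whenever }2s\leq t\leq T.
\end{equation}
Let $O$ be the norm of $w_\lambda u$ in $L_{r_0}((t-s,t);L_{p_0}(E))$. We apply \eqref{eq:O} in time $s$ to the initial state $w_\lambda u(t-s)$, and use \eqref{eq:commutator} on both sides. This yields
\begin{equation}\label{eq:step1}
\begin{aligned}
 F_\lambda(t)&\leq\e^{\lambda/8}\bigl(O+M\e^{-\lambda}F_\lambda(t-s)\bigr)+M\e^{-\lambda}F_\lambda(t-s)\\
 &\leq\e^{\lambda/8}O+2\e^{-5\lambda/8}F_\lambda(t-2s),
\end{aligned}
\end{equation}
where we used $F_\lambda(t-s)\leq MF_\lambda(t-2s)$. Let $Z=\e^{\lambda/8}F_\lambda(t-2s)$. We may assume $Z>0$, since otherwise $F_\lambda(t)=0$. For $\tau\in(t-s,t)$, both $\norm{w_\lambda u(\tau)}_{p_0}$ and $\norm{w_\lambda u(\tau)}_\infty$ are at most $Z$, by \eqref{eq:weighted}. Therefore
\[
 \norm{w_\lambda u(\tau)/Z}_{L_{p_0}(E)}^\nu\leq\norm{w_\lambda u(\tau)/Z}_{L_{p_0}(E)}^{p_0}\leq\norm{w_\lambda u(\tau)/Z}_{L_1(E)}.
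\]
Since $r_0\leq\nu$ and $s\leq1$, integration gives $(O/Z)^\nu\leq G_\lambda/Z$. Thus either $O\leq\e^{-\lambda}Z$ or $O\leq\e^{(\nu-1)\lambda}G_\lambda$. Inserting this into \eqref{eq:step1} and using $3\e^{-5\lambda/8}\leq\e^{-\lambda/2}$, we obtain \eqref{eq:step}.

\emph{Step 3: Iteration.} Put $\omega(x,y)=\exp(-N\ln^\gamma(\e+\dist(x,y)))$ and
\[
 G(x)=\int_0^T\!\!\int_E\omega(x,y)\abs{u(t,y)}\drm\mu(y)\drm t.
\]
Let $x\in B(x_0,1)$. Then $\ln(\e+\dist(x,y))\leq\lambda+\ln(\e+\e^{-\lambda}\dist(x_0,y))$. Hence there is $K_1>0$, depending only on $N$ and $\gamma$, such that
\[
 N\ln^\gamma\bigl(\e+\dist(x,y)\bigr)\leq K_1\lambda^\gamma+\e^{-\lambda}\dist(x_0,y),
\]
and consequently $G_\lambda\leq\e^{K_1\lambda^\gamma}G(x)$. Set
\[
 K_2=K_1+\nu+1,\qquad n(\lambda)=\lceil2^{\gamma+1}K_2\lambda^{\gamma-1}\rceil,\qquad\tau(\lambda)=2n(\lambda)s(\lambda).
\]
We apply \eqref{eq:step} $n(\lambda)$ times and use $F_\lambda\leq F_{2\lambda}$. For $\tau(\lambda)\leq t\leq T$ this gives
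\begin{equation}\label{eq:block}
 F_\lambda(t)\leq2\e^{(K_2-1)\lambda^\gamma}G(x)+\e^{-K_2(2\lambda)^\gamma}F_{2\lambda}\bigl(t-\tau(\lambda)\bigr).
\end{equation}
Now $\tau(\lambda)$ is bounded by a constant times $\lambda^{-\delta}$, and $\delta>0$ by assumption. So there is $K_3\geq\lambda_*$, depending only on the parameters listed in the theorem, such that the numbers $\lambda_j=2^jK_3T^{-1/\delta}$ satisfy $\sum_{j\geq0}\tau(\lambda_j)\leq T/2$. Define
\[
 t_0=T/2,\qquad t_{j+1}=t_j-\tau(\lambda_j),\qquad\Phi_j=\e^{-K_2\lambda_j^\gamma}F_{\lambda_j}(t_j).
\]
By \eqref{eq:block} we have $\Phi_j\leq2\e^{-\lambda_j}G(x)+\Phi_{j+1}$. Moreover, $\Phi_j\to0$, because $F_{\lambda_j}(t_j)\leq M\norm f_{p_0}$. Summation gives $\Phi_0\leq G(x)$. Since $w_{\lambda_0}\geq1/\e$ on $B(x_0,1)$, the second bound in \eqref{eq:weighted} implies
\begin{equation}\label{eq:pointwise}
 \abs{S_Tf(x)}\leq\exp\bigl(1+M(2/T)^\beta+K_2\lambda_0^\gamma\bigr)G(x)\leq\exp(CT^{-\beta_\gamma})G(x)
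\end{equation}
for almost all $x\in B(x_0,1)$. By separability, \eqref{eq:pointwise} holds for almost all $x\in\Omega$.

\emph{Step 4: Conclusion.} Decomposing $\Omega$ according to the integer part of $\ln(\e+\dist(x,y))$, we get from \eqref{eq:V}
\begin{equation}\label{eq:schur}
 \int_\Omega\omega(x,y)\drm\mu(y)\leq\sum_{n\geq1}\e^{-Nn^\gamma+M(n+1)^\gamma}\leq\sum_{n\geq1}\e^{-n}\leq1.
\end{equation}
As $\omega$ is symmetric, it is the kernel of a contraction on every $L_p(\Omega)$. In particular $G\in L_{p_0}(\Omega)$. Lemma~\ref{lem:kernel}, applied to \eqref{eq:pointwise} with $\mathcal V=L_{p_0}(\Omega)$ and $\Omega_2=(0,T)\times E$, provides $h_T$ with the stated bound such that \eqref{eq:formula} holds on $L_{p_0}(\Omega)$.

For $f\in L_p(\Omega)$ we apply \eqref{eq:formula} to $f_n=f\1_{B(x_0,n)\cap\{\abs f\leq n\}}$. Then $S_tf_n\to S_tf$ pointwise. This convergence is dominated by $\int_\Omega\abs{k_t(\cdot,z)f(z)}\drm\mu(z)$, which has $L_p$-norm at most $M\norm f_p$. Since $\omega(x,\cdot)\in L_1(\Omega)\cap L_\infty(\Omega)$, formula \eqref{eq:formula} passes to the limit. Finally, \eqref{eq:formula} and \eqref{eq:schur} give the bound on $C_{p,1}(T)$, and $C_{p,r}(T)\leq C_{p,1}(T)$ for $T\leq1$.
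\end{proof}

\section{Sharpness of the growth condition for Schr\"odinger operators on trees}\label{sec:trees}
In this section $\Omega$ is a countable tree with the graph distance and the counting measure. Given symmetric weights $b(x,y)$, which vanish unless $x$ and $y$ are adjacent, and a possibly unbounded potential $V\colon\Omega\to[0,\infty)$, we consider $S_t=\e^{-tA}$ with
\[
 Af(x)=\sum_{y\in\Omega}b(x,y)\bigl(f(x)-f(y)\bigr)+V(x)f(x).
\]

\begin{theorem}\label{thm:trees}
Let $\beta>0$, $\gamma\geq1$, $p_0\in[1,\infty)$, and let $I$ be one of the intervals $[1,p_0]$ and $[p_0,\infty]$. There are a tree $\Omega$ with vertex degrees at most $3$, edge weights in $[1/2,1]$, a potential $V\geq0$, a set $E\subset\Omega$, and $M\geq1$ such that \eqref{eq:V} and \eqref{eq:K} hold, and
\[
 \forall p\in I\ \forall r\in[1,\infty]\ \forall T\in(0,1]\colon\quad C_{p,r}(T)\leq\exp(MT^{-\beta}).
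\]
For $p\in[1,\infty]\setminus I$ and $r\in[1,\infty]$ the following holds, where $\eta=\abs{1/p-1/p_0}\ln2$.
\begin{enumerate}[(a)]
\item If $\gamma<1+1/\beta$, then $C_{p,r}(T)\geq\exp(cT^{-\beta_\gamma})$ for some $c>0$ and all small $T$.
\item If $\gamma=1+1/\beta$, then $C_{p,r}(T)=\infty$ for all $T<\eta$.
\item If $\gamma>1+1/\beta$, then $C_{p,r}(T)=\infty$ for all $T>0$.
\end{enumerate}
\end{theorem}

Thus neither the range of $\gamma$ nor the exponent $\beta_\gamma$ in Theorem~\ref{thm:main} can be improved, even for positive self-adjoint contraction semigroups and $p_0=2$. The idea of the construction is that the observation measures a weighted gradient on a sequence of finite trees. For $p\in I$ the constant in the corresponding Poincar\'e inequality is controlled by the height of the tree. For $p\notin I$ it is at least a power of the number of leaves.

\begin{proof}
\emph{Step 1: The tree.} For $n\in\N$ let $J_n=\lceil n^\gamma\rceil$ and $H_n=3^nJ_n$. Let $X_n$ be the rooted tree with generations $0,\dots,H_n$ in which a vertex of generation $i<H_n$ has two children if $3^n$ divides $i$, and one child otherwise. It has $2^{J_n}$ leaves. For a vertex $x$ other than the root we denote its parent by $x^-$. We set $\theta_x=2^{-1/p_0}$ if $x$ has a sibling, and $\theta_x=1$ otherwise.

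We replace the edge between $x$ and $x^-$ by a new vertex $e_x$, which is joined to $x$ with weight $1$ and to $x^-$ with weight $\theta_x$. If $I=[1,p_0]$, we also attach a new pendant vertex to each leaf. If $I=[p_0,\infty]$, we attach one to the root instead. These edges have weight $1$. Let $E_n$ be the set of all new vertices, and call $X_n\cup E_n$ the $n$-th block. In each block we select one pendant vertex $o_n$, and we join $o_n$ to $o_{n+1}$ with weight $1$. The result is a tree $\Omega$ with degrees at most $3$. It is the disjoint union of $X=\bigcup_nX_n$ and $E=\bigcup_nE_n$, and all neighbours of a vertex in $X_n$ lie in $E_n$.

A ball of radius $R\geq\e$ meets at most $2R+1$ blocks. If $R<3^n$, its intersection with the $n$-th block is a subtree of diameter at most $2R$ with at most one branching vertex, so it has at most $6R+1$ elements. If $R\geq3^n$, then $n\leq\ln R$. The block is a union of $2^{J_n}$ paths, so in this case the intersection has at most $(2R+1)2^{1+(\ln R)^\gamma}$ elements. This proves \eqref{eq:V}.

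\emph{Step 2: The operator.} We write $bf(x)=\sum_yb(x,y)f(y)$. The operator $b$ has norm at most $3$ on each $\ell_p(\Omega)$. Define
\[
 q=3\ \text{ on }E,\qquad q=q_n:=3+n^{1+1/\beta}\ \text{ on }X_n,\qquad V=q-b\1_\Omega\geq0,
\]
so that $A=q-b$. By the Dyson--Phillips series, the symmetric matrix $k_t$ of $S_t$ lies entrywise between $0$ and the matrix of $\e^{-3t}\e^{tb}$. Hence $S_t$ is a contraction on each $\ell_p(\Omega)$, and $\sum_yk_t(x,y)\e^{\dist(x,y)}\leq\e^{3\e t}$. This gives \eqref{eq:K}.

Let $g$ be supported in $X_n$. Then $bg$ is supported in $E_n$. It equals $g(x)+\theta_xg(x^-)$ at $e_x$, and $g(x)$ at a pendant vertex attached to $x$. Denote by $a_i$ the $\ell_p$-norm of $g$ on generation $i$. The function $x\mapsto\theta_xg(x^-)$ has norm $\vartheta_ia_i$ on generation $i+1$, where $\vartheta_i=2^{1/p-1/p_0}$ if $3^n$ divides $i$, and $\vartheta_i=1$ otherwise. Consequently,
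\begin{equation}\label{eq:generations}
 \abs{a_{i+1}-\vartheta_ia_i}\leq\norm{bg}_p,\qquad0\leq i<H_n.
\end{equation}

\emph{Step 3: The case $p\in I$.} If $I=[1,p_0]$, then $\vartheta_i\geq1$ and $a_{H_n}\leq\norm{bg}_p$. If $I=[p_0,\infty]$, then $\vartheta_i\leq1$ and $a_0\leq\norm{bg}_p$. In both cases \eqref{eq:generations} gives $a_i\leq(H_n+1)\norm{bg}_p$ for all $i$, and hence
\begin{equation}\label{eq:poincare}
 \norm g_p\leq(H_n+1)^2\norm{bg}_p\qquad\text{for all $g$ supported in $X_n$.}
\end{equation}
Let $T>0$, $f\in\ell_p(\Omega)$, $v(t)=\1_XS_tf$, $z(t)=\1_ES_tf$, and $O=\int_0^T\norm{z(t)}_p\drm t$. The evolution equation, restricted to $X$ and to $E$, reads
\[
 \dot v=-qv+\1_Xbz,\qquad bv=\dot z+3z-\1_Ebz,
\]
and it holds at each vertex. The first equation yields
\begin{equation}\label{eq:duhamel}
 \norm{v(t)-\e^{-tq}v(0)}_p\leq3O,\qquad t\in[0,T].
\end{equation}
Choose $0\leq\varphi\in C_{\mathrm c}^1((0,T/2))$ with $\int\varphi=1$, $\varphi\leq C/T$ and $\abs{\varphi'}\leq C/T^2$, and put $g=\int\varphi(t)\e^{-tq}v(0)\drm t$. We integrate the second equation against $\varphi$ and use \eqref{eq:duhamel} to obtain
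\[
 \norm{bg}_p\leq\bigl(9+\norm{\varphi'}_\infty+6\norm\varphi_\infty\bigr)O\leq C(1+T^{-2})O.
\]
We have $\abs g\geq\e^{-Tq/2}\abs{v(0)}$, and the functions $b(\1_{X_n}g)$ have disjoint supports. Thus \eqref{eq:poincare} implies for $t\geq3T/4$
\[
 \norm{\e^{-tq}v(0)}_p\leq\norm{\e^{-Tq/4}g}_p\leq\norm{bg}_p\,\sup_n(H_n+1)^2\e^{-Tq_n/4}.
\]
We combine this with \eqref{eq:duhamel} and with $\norm{S_Tf}_p\leq(4/T)\int_{3T/4}^T\norm{S_tf}_p\drm t$, and arrive at
\begin{equation}\label{eq:upper}
 C_{p,1}(T)\leq C(1+T^{-2})\Bigl(1+\sup_n(H_n+1)^2\e^{-Tq_n/4}\Bigr)
\end{equation}
with a universal constant $C$. Now $(H_n+1)^2\leq\e^{C'n}$ with $C'$ depending on $\gamma$, and $\sup_n(C'n-Tn^{1+1/\beta}/4)$ is at most a constant times $T^{-\beta}$. The asserted upper bound follows.

\emph{Step 4: The case $p\notin I$.} Let $g$ be supported in $X_n$, with $\norm g_p=1$ and $g(x)=-\theta_xg(x^-)$ for all $x$ other than the root. Then $bg$ vanishes except at the pendant vertices, and $a_{H_n}=2^{J_n(1/p-1/p_0)}a_0$. For either choice of $I$ we conclude that $\norm{bg}_p\leq\e^{-\eta J_n}$. Since $Ag=q_ng-bg$, we have
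\[
 \norm{S_tg-\e^{-tq_n}g}_p=\Bigl\lVert\int_0^t\e^{-(t-s)q_n}S_sbg\drm s\Bigr\rVert_p\leq\e^{-\eta J_n}.
\]
As $g$ vanishes on $E$, it follows that $\norm{\1_ES_tg}_p\leq\e^{-\eta J_n}$, whereas $\norm{S_Tg}_p\geq\e^{-Tq_n}-\e^{-\eta J_n}$. Therefore
\begin{equation}\label{eq:lower}
 1+T^{1/r}C_{p,r}(T)\geq\sup_n\exp(\eta J_n-Tq_n).
\end{equation}
The exponent is at least $\eta n^\gamma-Tn^{1+1/\beta}-3T$. Letting $n\to\infty$ proves (b) and (c). For (a) we take $n=\lfloor(\eta/(2T))^{1/\delta}\rfloor$.
\end{proof}

\begin{remark}
Observability at a single time may depend on $p$ even if the volume grows polynomially. To see this, take $J_n=Dn$ with $D\in\N$ and $q_n=3+n$ in the above construction. Then \eqref{eq:V} holds with $\gamma=1$, and \eqref{eq:K}, \eqref{eq:upper} and \eqref{eq:lower} remain valid. Since $\ln9<9/4$, we get $C_{p,r}(9)<\infty$ for $p\in I$. On the other hand, $C_{p,r}(9)=\infty$ if $p\notin I$ and $D\eta>9$.
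\end{remark}

\section{Doubly exponential decay for elliptic operators and thick sets}\label{sec:elliptic}
We now turn to the setting of \cite[Section~3]{GST20}. Let $a\colon\R^d\to\C$ be a homogeneous polynomial of degree $m\geq2$ which is strongly elliptic, that is, $\re a(\xi)>0$ for $\xi\neq0$. Let $A=a(-\ii\nabla)$ and
\[
 S_tf=k_t*f,\qquad k_t(x)=(2\pi)^{-d}\int_{\R^d}\e^{\ii x\cdot\xi-ta(\xi)}\drm\xi.
\]
For $\rho\in(0,1]$ and $L\in(0,\infty)^d$, a measurable set $E\subset\R^d$ is $(\rho,L)$-thick if it occupies at least the fraction $\rho$ of every translate of the box $\prod_i(0,L_i)$. We abbreviate
\[
 \sigma=\frac1{m-1},\qquad\ell=\ln\frac\e\rho,\qquad\Lambda=\abs L_1\ell,\qquad\Theta=\ell+\Bigl(\frac{\Lambda^m}T\Bigr)^\sigma.
\]
From now on, $c$ and $C$ denote positive constants which depend only on $a$ (and thus on $d$ and $m$), and which may change from line to line.

\begin{theorem}\label{thm:thick}
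There are $c_0,C_0>0$, depending only on $a$, such that the following holds. Let $E$ be $(\rho,L)$-thick, $T>0$, and
\[
 W(y)=\abs L_1^{-d-m}\exp\Bigl(\Theta\bigl(C_0-\e^{c_0\abs y/\Lambda}\bigr)\Bigr).
\]
Let $u$ be a smooth solution of $\partial_tu+Au=0$ on $[T/2,T]\times\R^d$ such that $\exp(-\e^{c_0\abs y/\Lambda})u(t,y)$ is bounded. Then we have for all $x\in\R^d$
\begin{equation}\label{eq:thick}
 \abs{u(T,x)}\leq\int_{T/2}^T\int_EW(x-y)\abs{u(t,y)}\drm y\drm t.
\end{equation}
Moreover, there is a measurable $h_T$ with $\abs{h_T(x,t,y)}\leq W(x-y)$ such that \eqref{eq:formula} holds for all $p\in[1,\infty]$, all $f\in L_p(\R^d)$, and almost all $x$.
\end{theorem}

For the heat equation, the class of solutions in Theorem~\ref{thm:thick} is far larger than Tikhonov's uniqueness class. The next theorem shows that, for $d\geq2$, the doubly exponential rate is optimal.

\begin{theorem}\label{thm:optimal}
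Let $d\geq2$, and let $E$ be the thick set $\{y\in\R^d\colon\cos(\pi y_2)\leq0\}$. There is $\kappa>0$, depending only on $a$, such that for no $T>0$ and $D>0$ the estimate
\begin{equation}\label{eq:toofast}
 \abs{S_Tf(0)}\leq D\int_0^T\!\!\int_E\exp\bigl(-\e^{\kappa\abs y}\bigr)\abs{S_tf(y)}\drm y\drm t
\end{equation}
holds for all $f\in C_{\mathrm c}^\infty(\R^d)$.
\end{theorem}

As in \cite{AEWZ14,EMZ15}, we prove Theorem~\ref{thm:thick} by combining analyticity, propagation of smallness, and a telescoping sum. Here the sum runs over cylinders which expand in space as well as in time. We use the following consequence of \cite[Lemma~1]{Kov01}.

\begin{lemma}[Kovrijkine]\label{lem:kov}
There is a universal constant $K_0$ with the following property. If $\phi$ is holomorphic in $\{z\in\C\colon\abs z<5\}$, $\abs{\phi(0)}=1$ and $\abs\phi\leq N$, and if $J\subset[0,1]$ has positive measure, then $\sup_J\abs\phi\geq N^{-K_0\ln(\e/\abs J)}$.
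\end{lemma}

We also need a quantitative form of the classical interior analyticity of solutions.

\begin{lemma}\label{lem:analytic}
There is $R_0\geq6$, depending only on $a$, with the following property. Let $s\in(0,1]$, $x\in\R^d$, and let $u$ be a smooth solution of $\partial_tu+Au=0$ on $[t-s,t]\times\R^d$. Then $u(t,\cdot)$ extends holomorphically from $B(x,5)$ to $\{z\in\C^d\colon\abs{z-x}<5\}$, and the extension is bounded by $\exp(Cs^{-\sigma})\norm u_{L_1((t-s,t)\times B(x,R_0))}$.
\end{lemma}

\begin{proof}
We may assume $x=0$. By ellipticity, $\re a(\xi+\ii\eta)\geq c\abs\xi^m-C\abs\eta^m$. We shift the domain of integration in the definition of $k_1$ to $\R^d+\ii\eta$, optimize in $\eta$, and rescale. This gives
\[
 \abs{\partial^\alpha k_\tau(z)}\leq C\tau^{-(d+\abs\alpha)/m}\exp\Bigl(\tau^{-\sigma}\bigl(C\abs{\im z}^{1+\sigma}-c\abs{\re z}^{1+\sigma}\bigr)\Bigr)
\]
for $z\in\C^d$, $\tau>0$ and $\abs\alpha\leq m$. Hence, for sufficiently large $R_0$, the functions $\partial^\alpha k_\tau(z-y)$ are uniformly bounded for $\tau\in(0,1]$, $\abs z<5$, and $y\in\R^d$ with $\abs y\geq R_0-1$.

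Let $\chi\in C_{\mathrm c}^\infty(B(0,R_0))$ equal $1$ on $B(0,R_0-1)$. Then $A(\chi u)-\chi Au=\sum_{\abs\alpha<m}\partial^\alpha(\chi_\alpha u)$ with smooth functions $\chi_\alpha$ supported in $\{R_0-1\leq\abs y<R_0\}$. Let $0\leq\psi\leq1$ be smooth with $\psi(t-s)=0$, $\psi=1$ on $[t-s/2,t]$, and $\abs{\psi'}\leq C/s$. Duhamel's formula for $\psi\chi u$ shows that, for $z\in B(0,5)$, the value $u(t,z)$ equals
\[
 \int_0^s\!\!\int_{\R^d}\Bigl(\psi'(t-\tau)k_\tau(z-y)\chi(y)+\psi(t-\tau)\sum_{\abs\alpha<m}(\partial^\alpha k_\tau)(z-y)\chi_\alpha(y)\Bigr)u(t-\tau,y)\drm y\drm\tau.
\]
The first term in the bracket vanishes for $\tau<s/2$. Therefore, for complex $z$ with $\abs z<5$, the bracket is holomorphic in $z$ and bounded by $\exp(Cs^{-\sigma})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thick}]
The statement is invariant under the scaling $(t,y)\mapsto(R^mt,Ry)$, so we may assume $\abs L_1=1/2$. In a tiling of $\R^d$ by translates of $\prod_i(0,L_i)$, the boxes which meet $B(x,1/2)$ lie in $B(x,1)$. Hence $\abs{E\cap B(x,1)}\geq c\rho$ for all $x$.

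We first prove a local estimate. Let $n\geq1$, $s=n^{-1/\sigma}$, $[t-s,t]\subset[T/2,T]$, and let $x$ be a point with $u(t,x)\neq0$. Put $G=\norm{u(t)}_{L_1(E\cap B(x,1))}$, and let $Z$ be the bound from Lemma~\ref{lem:analytic}. By Chebyshev's inequality, $\abs{u(t,\cdot)}\leq CG/\rho$ on a subset of $B(x,1)$ of measure at least $c\rho$. Using polar coordinates we find a unit vector $\xi$ and a set $J\subset[0,1]$ with $\abs J\geq c\rho$ such that $\abs{u(t,x+\tau\xi)}\leq CG/\rho$ for $\tau\in J$. Lemma~\ref{lem:kov}, applied to $\phi(z)=u(t,x+z\xi)/u(t,x)$, yields
\[
 \abs{u(t,x)}\leq C\rho^{-1}G\,\bigl(Z/\abs{u(t,x)}\bigr)^{C\ell}.
\]
Thus $\abs{u(t,x)}\leq C\rho^{-1}\epsilon^{-C\ell}G+\epsilon Z$ for every $\epsilon\in(0,1)$. We take $\epsilon=\e^{-Cn}$ with $C$ large and use $\rho^{-1}\leq\e^\ell$. For all $x\in\R^d$ we obtain
\begin{equation}\label{eq:local}
 \abs{B(0,R_0)}\,\abs{u(t,x)}\leq\e^{Kn}\norm{u(t)}_{L_1(E\cap B(x,R_0))}+\e^{-n}\norm u_{L_1((t-s,t)\times B(x,R_0))},
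\end{equation}
where $K=C_1\ell$ and $C_1\geq4$ depends only on $a$.

Next we iterate. Let
\[
 \alpha=1+\frac1{2K},\qquad n_0=1+\Bigl(\frac{6K}T\Bigr)^\sigma,\qquad n_j=\alpha^jn_0,\qquad s_j=n_j^{-1/\sigma},
\]
and let $t_0=T-s_0$ and $t_{j+1}=t_j-s_j$. Since $s_j\leq\alpha^{-j}s_0$, we have $s_0+\sum_js_j\leq(2K+2)s_0<T/2$, so all $t_j$ exceed $T/2$. Since $1+\sigma=m\sigma$, we also have $4\Theta\leq Kn_0\leq C\Theta$. Because $\Lambda=\ell/2$ and $\ln\alpha\geq1/(4C_1\ell)$, we can choose $c_0>0$, depending only on $a$, such that
\begin{equation}\label{eq:c0}
 \e^{c_0R_0/\Lambda}<\alpha.
\end{equation}
Fix $x\in\R^d$. Let $U_j$ and $O_j$ be the $L_1$-norms of $u$ and of $\1_Eu$ on the cylinder $Q_j=(t_j,T)\times B(x,(j+1)R_0)$. Integrating \eqref{eq:local} with $n=n_j$ over $Q_j$ gives $U_j\leq\e^{Kn_j}O_{j+1}+\e^{-n_j}U_{j+1}$. As $2Kn_{j+1}=(2K+1)n_j$, this can be written as
\[
 \e^{-2Kn_j}U_j\leq\e^{-Kn_j}O_{j+1}+\e^{-2Kn_{j+1}}U_{j+1}.
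\]
By \eqref{eq:c0} and the growth assumption, $U_j\leq\exp(o(\alpha^j))$ as $j\to\infty$, so $\e^{-2Kn_j}U_j\to0$. We sum over $j$ and apply Lemma~\ref{lem:analytic} once more to get
\[
 \abs{u(T,x)}\leq\e^{Cn_0}U_0\leq\e^{C\Theta}\sum_{j\geq0}\e^{-Kn_j}O_{j+1}.
\]
A point $y$ contributes to $O_{j+1}$ only if $\abs{x-y}<(j+2)R_0$. For such $j$ we have $Kn_j\geq\Theta\alpha^{j+2}\geq\Theta\e^{c_0\abs{x-y}/\Lambda}$. Since $Kn_{j+1}-Kn_j\geq1/2$, the sum of $\e^{-Kn_j}$ over these $j$ is at most $3\exp(-\Theta\e^{c_0\abs{x-y}/\Lambda})$. This proves \eqref{eq:thick}.

For $f\in L_1(\R^d)+L_\infty(\R^d)$, the solution $u(t)=S_tf$ is smooth and bounded on $[T/2,T]\times\R^d$. So Lemma~\ref{lem:kernel} applies to \eqref{eq:thick} and gives $h_T$, which we extend by zero to $t<T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The polynomial $\zeta\mapsto a(1,\zeta,0,\dots,0)$ has degree $m$ and no real roots. Let $\zeta$ be a root, and put $\vartheta=\pi(1,\zeta,0,\dots,0)/\im\zeta\in\C^d$ and $\kappa=2\abs\vartheta$. Then $a(\vartheta)=0$, and $\im(\vartheta\cdot y)=\pi y_2$ for $y\in\R^d$.

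Assume \eqref{eq:toofast}. For a polynomial $P$ in one variable, $g(y)=P(\vartheta\cdot y)$ satisfies $Ag=0$, and hence $k_t*g=g$. Let $\chi\in C_{\mathrm c}^\infty(\R^d)$ with $\chi(0)=1$, and $f_j=\chi(\cdot/j)g$. Then $S_tf_j\to g$ pointwise, with a polynomial majorant which is uniform in $j$ and $t\in(0,T]$. Thus \eqref{eq:toofast} implies
\begin{equation}\label{eq:poly}
 \abs{P(0)}\leq DT\int_E\exp\bigl(-\e^{\kappa\abs y}\bigr)\abs{P(\vartheta\cdot y)}\drm y.
\end{equation}
The entire function $\Psi_n(z)=\exp(n(\e^z-1))$ has nonnegative Taylor coefficients. Its Taylor polynomials, evaluated at $\vartheta\cdot y$, are therefore bounded by $\exp(n\e^{\abs\vartheta\abs y})$. By dominated convergence, \eqref{eq:poly} holds with $\Psi_n$ in place of $P$. But $\Psi_n(0)=1$, while $\abs{\Psi_n(\vartheta\cdot y)}\leq\e^{-n}$ on $E$, since $\re\e^{\vartheta\cdot y}\leq0$ there. For large $n$ this is a contradiction.
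\end{proof}

\begin{remark}
The functions $\Psi_n(\vartheta\cdot y)$ are stationary solutions of doubly exponential growth which violate \eqref{eq:thick} for large $n$. Hence, for $d\geq2$, the growth condition in Theorem~\ref{thm:thick} is also optimal up to the constant in the inner exponent.
\end{remark}

\section{Linear null-controls and control costs}\label{sec:control}
For an initial state $f\in L_p(\Omega)$ and a control $v\in L_r((0,T);L_p(E))$, extended by zero to $\Omega$, the controlled state at time $T$ is
\[
 S_Tf+\mathcal B^Tv,\qquad\text{where}\qquad\mathcal B^Tv=\int_0^TS_{T-t}v(t)\drm t,
\]
and the integral is taken pointwise almost everywhere. We call a linear map $\K_T\colon f\mapsto v$ with $S_T+\mathcal B^T\K_T=0$ a \emph{null-control operator}.

In Hilbert spaces, controls of minimal norm provide such an operator. In reflexive Banach spaces, duality still bounds the cost of each individual control \cite{Car88,BGST23a}, but it gives no linear choice. In \cite[Lemma~4.5 and Corollary~4.6]{GST20} a linear choice is obtained under the hypothesis that the map from observations to final states has a bounded extension $\tilde H$ to the whole observation space. The right-hand side of \eqref{eq:formula} is such an extension.

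\begin{theorem}\label{thm:control}
\begin{enumerate}[(a)]
\item Assume that the transposed semigroup $(S_t^\top)_{t\geq0}$, with kernels $k_t(y,x)$, satisfies the hypotheses of Theorem~\ref{thm:main}, and let $C$ be the constant obtained there. Then for each $T\in(0,1]$ there is a null-control operator $\K_T$, independent of $p$ and $r$, such that for all $p,r\in[1,\infty]$
\[
 \norm{\K_Tf}_{L_r((0,T);L_p(E))}\leq\exp(CT^{-\beta_\gamma})\norm f_{L_p(\Omega)}.
\]
\item Let $(S_t)_{t\geq0}$ be as in Section~\ref{sec:elliptic}, and let $E$ be $(\rho,L)$-thick. Then for each $T>0$ there is a null-control operator $\K_T$, independent of $p$ and $r$, such that for all $p,r\in[1,\infty]$
\[
 \norm{\K_Tf}_{L_r((0,T);L_p(E))}\leq\frac{(\e/\rho)^C}{T^{1-1/r}}\exp\biggl(\frac{C\bigl(\abs L_1\ln(\e/\rho)\bigr)^{m/(m-1)}}{T^{1/(m-1)}}\biggr)\norm f_{L_p(\R^d)},
\]
where $C$ depends only on $a$.
\end{enumerate}
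\end{theorem}

\begin{proof}
(a) Let $h_T$ be the kernel for $(S_t^\top)_{t\geq0}$, and define
\begin{equation}\label{eq:control}
 (\K_Tf)(t,y)=-\int_\Omega h_T(x,T-t,y)f(x)\drm\mu(x).
\end{equation}
By \eqref{eq:schur} the norm bound holds for $r=\infty$, and hence for all $r$. Let $1/p+1/p'=1$ and $g\in L_{p'}(\Omega)$. By \eqref{eq:formula} and Fubini's theorem,
\[
 \int_\Omega g\,S_Tf\drm\mu=\int_\Omega f\,S_T^\top g\drm\mu=-\int_0^T\!\!\int_E(\K_Tf)(T-t)\,S_t^\top g\drm\mu\drm t=-\int_\Omega g\,\mathcal B^T\K_Tf\drm\mu.
\]
Thus $S_Tf+\mathcal B^T\K_Tf=0$.

(b) By H\"older's inequality it suffices to prove the bound $\e^{C\Theta}/T$ for $r=\infty$. Strong ellipticity forces $m$ to be even, so $S_t^\top=S_t$. If $T\leq\Lambda^m$, we use \eqref{eq:control} with the kernel from Theorem~\ref{thm:thick}. The norm of $\K_T$ is then at most
\[
 \norm W_{L_1(\R^d)}\leq C\abs L_1^{-d-m}\Lambda^d\e^{C_0\Theta}=C\ell^{d+m}\Lambda^{-m}\e^{C_0\Theta}\leq\e^{C\Theta}/T.
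\]
If $T>\Lambda^m$, let $n=\lceil T/\Lambda^m\rceil$ and $T'=T/n\in(\Lambda^m/2,\Lambda^m]$. On the interval $(jT',(j+1)T')$, $0\leq j<n$, we use the time shift of the control $n^{-1}\K_{T'}S_{jT'}f$. Each piece contributes $-n^{-1}S_Tf$ to the final state, so this is a null-control operator. Since $\norm{S_t}\leq\norm{k_1}_{L_1(\R^d)}$ for all $t$, its norm is at most $\e^{C\ell}/(nT')\leq\e^{C\Theta}/T$.
\end{proof}

\begin{remark}
\begin{enumerate}[(a),wide]
\item The bound in Theorem~\ref{thm:control}(b) depends on $T$, $\rho$ and $L$ in the same way as the constant in \cite[Corollary~4.6]{GST20}. We do not claim that linear controls attain the optimal cost. For $p=1$ the theorem gives exact null-controllability, where \cite{BGST23a,BT24} obtain approximate null-controllability.
\item Linear controls do not follow from an uncertainty relation and a dissipation estimate alone. Let $1<p<\infty$, $p\neq2$, and let $Z$ be a closed uncomplemented subspace of $U=\ell_p$, which exists by \cite{Mur37}. Consider $\dot x=Bv$ in $X=U/Z$, where $B$ is the quotient map. Since $B'$ is an isometry, the hypotheses of \cite[Theorem~4.3]{GST20} hold with $P_\lambda'=\operatorname{Id}$. A bounded null-control operator would give the bounded right inverse $f\mapsto-\int_0^T(\K_Tf)(t)\drm t$ of $B$, and then $Z$ would be complemented.
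\end{enumerate}
\end{remark}

\end{document}
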